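# When Is the Decision-Estimation Coefficient Tight for Multi-Agent Decision Making?

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Foster, Golowich and Rakhlin (2023) bound the minimax risk of equilibrium learning, and of decision making with hidden rewards, from both sides by the Decision-Estimation Coefficient (DEC). Their two bounds use different radii and can be quadratically far apart, and they show by example that this gap can be real. We determine when the gap occurs and how large it is.

- For every instance we prove a stronger lower bound. The gap is replaced by a Helly-type parameter of the losses, and this parameter is optimal up to logarithms for *every* finite loss table.
- For games with fixed action sets, the quadratic gap disappears for correlated equilibria, coarse correlated equilibria and two-player Nash equilibria, whatever the feedback. A polynomial gap persists for three-player Nash equilibria, already in $2\times2\times3$ games.
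- For convex hidden-reward classes, which include stochastic partial monitoring, the DEC at radius $1/\sqrt{40T}$ is at most $40$ times the minimax risk. A matching upper bound holds with $\log|\Pi|$ in place of $\log|\mathcal M|$.

For large games we also strengthen the known impossibility theorem, so that it covers convex classes and complexity measures that compare $|\mathcal M|^{0.99}$ models at once.

## 1 Introduction

How many rounds of interaction does it take to learn an equilibrium of an unknown game? For one agent who observes its rewards, the corresponding question is answered by the DEC of Foster et al. (2021), in the constrained form of Foster, Golowich and Han (2023). Up to the cost of estimating the model, the risk after $T$ rounds is the DEC at radius about $1/\sqrt T$.

Foster, Foster, Golowich and Rakhlin (2023), henceforth FFGR, extended the upper bound to several agents. Their lower bound holds only at a much smaller radius, and typically gives $1/T$ against an upper bound of $1/\sqrt T$. They also constructed instances on which no complexity measure based on losses and pairwise divergences does better. Later lower bounds reach radius about $1/\sqrt T$ by replacing the DEC with a quantile variant (Chen et al., 2024), or by assuming that the loss is a metric (Chen and Rakhlin, 2025). These results leave open for which equilibrium problems the DEC itself is tight.

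**Contributions.**

- **The size of the gap.** We identify the parameter of the losses that governs the gap, and prove a converse for every finite loss table.
- **Problems without a gap.** We obtain lower bounds at the radius of the upper bound for the standard solution concepts and for partial monitoring.
- **Problems with a gap.** We show that the gap survives in small three-player games and in large convex classes of zero-sum games.

### 1.1 Multi-agent and hidden-reward decision making

An *instance* consists of a decision space $\Pi$, an observation space $\mathcal O$ and a model class $\mathcal M$. Each model is a kernel $M:\Pi\to\Delta(\mathcal O)$ together with a loss $g^M:\Pi\to[0,R]$ that vanishes at some decision $\pi_M$. We write $g^M(p)=\mathbb E_{\pi\sim p}\,g^M(\pi)$.

In round $t$ the learner picks $\pi^t$ and observes $o^t\sim M(\pi^t)$, for an unknown $M\in\mathcal M$. After $T$ rounds it outputs $\hat\pi$. The minimax risk and the sample complexity are
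$$\mathfrak M(T)=\inf_{\rm Alg}\sup_{M\in\mathcal M}\mathbb E^M g^M(\hat\pi),\qquad T^\star(\alpha)=\min\{T:\mathfrak M(T)\le\alpha\}.$$
This covers both frameworks of FFGR.

- **Hidden rewards (HR-DMSO).** Each model has a value function $f^M:\Pi\to[0,1]$, which need not be observed, and $g^M=f^M(\pi_M)-f^M$.
- **Multiple agents (MA-DMSO).** The observation includes the rewards of $K$ agents, which lie in $[-1,1]$ and have means $f_k^M(\pi)$. The loss is the sum over agents of the largest gain from a deviation. Each summand is nonnegative.

A multi-agent instance is *normal-form* if agent $k$ has $A_k$ actions and $f_k^M(\pi)$ is the expectation of a payoff table under $\pi$. The noise and any side observations are arbitrary. For Nash equilibria, $\Pi$ consists of product distributions. For coarse correlated equilibria (CCE), $\Pi$ consists of all joint distributions, and an agent may switch to a fixed action or not deviate. For correlated equilibria (CE), an agent may apply any map to its own action.

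### 1.2 Overview of results

For $S\subseteq\mathcal M$, let $\operatorname{val}(S)=\inf_{p\in\Delta(\Pi)}\sup_{M\in S}g^M(p)$, with $\operatorname{val}(\varnothing)=0$. With $D_{\mathsf H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define the ball
$$\mathcal B_{q,\varepsilon}(\bar M)=\{M\in\mathcal M:\ \mathbb E_{\pi\sim q}D_{\mathsf H}^2(M(\pi),\bar M(\pi))\le\varepsilon^2\}.$$
The DEC, and the sample complexity it predicts, are
$$\mathsf{dec}_\varepsilon=\sup_{\bar M\in\operatorname{co}(\mathcal M)}\inf_{q\in\Delta(\Pi)}\operatorname{val}(\mathcal B_{q,\varepsilon}(\bar M)),\qquad T^{\mathsf{dec}}(\Delta)=\sup\{\varepsilon^{-2}:\mathsf{dec}_\varepsilon>\Delta\}.$$
The main theorem of FFGR (Theorem 1.1, formally Theorems 3.1 and 3.2) states that, for $\delta<1/10$,
$$\tfrac16\,\mathsf{dec}_{\underline\varepsilon}\le\mathfrak M(T)\le\mathsf{dec}_{\bar\varepsilon}+\delta R,\qquad \bar\varepsilon=16\sqrt{\lceil\log(2/\delta)\rceil\log(|\mathcal M|/\delta)/T}.\tag{1}$$
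Here $\underline\varepsilon$ solves $\underline\varepsilon^2RT\approx\mathsf{dec}_{\underline\varepsilon}$, up to a logarithm. So at risk level $\Delta$, the lower bound has radius about $1/\sqrt{\kappa T}$ with $\kappa=R/\Delta$.

**Theorem 1.1 (Informal version of Theorems 2.1, 3.1 and 4.1).** *The lower bound in (1) holds at radius about $1/\sqrt{\kappa T}$ for the following values of $\kappa$.*

| Problem | $\kappa$ | Remark |
|---|---|---|
| Any instance | trimming number, at most $O(R/\Delta)$ | optimal for every finite loss table |
| Two-player zero-sum Nash | $A_1+A_2$ | optimal |
| CE and CCE | $\prod_kA_k$ | optimal |
| CCE, convex class | $\sum_kA_k$ | loses a factor $K$ in risk |
| Two-player Nash, fixed action sets | $\operatorname{polylog}T$ | loses $\operatorname{polylog}T$ in risk |
| Hidden rewards, convex class | $1$ | absolute constants |

For example, fix the action sets and suppose that $\mathsf{dec}_\varepsilon\asymp\varepsilon^\rho$ over the relevant range, with $0<\rho<2$. The lower bound in (1) is about $T^{-\rho/(2-\rho)}$. For CE, CCE and two-player Nash equilibria we obtain $T^{-\rho/2}$ up to logarithms, which is the exponent of the upper bound.

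We do not remove the factor $\log|\mathcal M|$ from (1), except for convex hidden-reward classes.

### 1.3 Preliminaries

All spaces are standard Borel, logarithms are natural, and algorithms may use internal randomness. We use $D_{\mathsf H}^2\le\min\{2D_{\mathsf{TV}},D_{\mathsf{KL}}\}$, the joint convexity of $D_{\mathsf H}^2$, and its subadditivity over products.

A class is *convex* if it is closed under finite mixtures, where mixing averages both the kernels and the functions $f^M$ or $f_k^M$. In a convex class every ball is convex.

### 1.4 Organization

Section 2 treats general instances, Section 3 games with fixed action sets, Section 4 convex hidden-reward classes, and Section 5 large games. The proofs are in the appendix.

## 2 The size of the gap

An algorithm may behave almost identically under many models and still avoid, under each one, the few decisions that are bad for it. The following definition measures how much this can help.

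**Definition 2.1.** An *$(\eta,\alpha)$-witness* for $S\subseteq\mathcal M$ is a distribution $p\in\Delta(\Pi)$ together with functions $w_M:\Pi\to[0,1]$ such that
$$\mathbb E_p[w_M]\ge1-\eta\quad\text{and}\quad\mathbb E_p[w_Mg^M]\le\alpha\qquad\text{for all }M\in S.$$
The *trimmed value* $\operatorname{val}_\eta(S)$ is the infimum of the $\alpha$ for which such a witness exists. For $0<\alpha<\Delta<\operatorname{val}(\mathcal M)$, the *trimming number* is
$$\kappa(\alpha,\Delta)=\sup\{1/\eta:\ \eta\in(0,1],\text{ and some }S\text{ has }\operatorname{val}(S)>\Delta\text{ and }\operatorname{val}_\eta(S)<\alpha\}.$$

The trimming number depends on the losses alone, and not on the feedback. Since $\operatorname{val}(S)\le\operatorname{val}_\eta(S)+\eta R$, we have $1\le\kappa(\alpha,\Delta)\le R/(\Delta-\alpha)$.

**Theorem 2.1 (Lower bound).** *For every instance and all $0<\alpha<\Delta<\operatorname{val}(\mathcal M)$,*
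$$T^\star(\alpha/8)\ge\frac{T^{\mathsf{dec}}(\Delta)}{10\,\kappa(\alpha,\Delta)}.$$

Taking $\alpha=\Delta/2$ recovers the lower bound in (1), up to constants. The change of measure in the proof is a close relative of the quantile bound of Chen et al. (2024). The next theorem shows that no smaller function of the losses can replace $\kappa$.

**Theorem 2.2 (Converse for every loss table).** *Fix any losses $(g^M)_{M\in\mathcal M}$ with $\mathcal M$ and $\Pi$ finite. Let $\kappa=\kappa(\alpha,\Delta)$ and $\Lambda=\log(4R/\alpha)$. For every sufficiently large $L$ there are two instances with these losses, and with identical pairwise Hellinger distances, such that*
$$T_1^\star(2\alpha)\le\Lambda L,\qquad T_1^{\mathsf{dec}}(\Delta)\ge\frac{\kappa L}{8},\qquad T_2^\star(\Delta/6)\ge\frac{\kappa L}{128\Lambda}.$$

**Understanding the bounds.** Ignore logarithms, including $\log|\mathcal M|$, and constant factors in the accuracy. By (1) and Theorem 2.1, the DEC predicts the sample complexity within a factor $\kappa$ under every feedback. By Theorem 2.2, every measure built from losses and pairwise Hellinger distances leaves a gap of $\kappa$ under some feedback, where rewards may be hidden. FFGR showed this for one family of losses.

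## 3 MA-DMSO: Games with fixed action sets

In games, trimming can be undone using Helly's theorem. Helly numbers also govern proper learning (Bousquet et al., 2020). Relatedly, minimal sets of states with no common optimal action govern error exponents in finite decision problems (Park and Lee, 2026).

**Theorem 3.1.** *Consider a normal-form instance with any model class, and let $T\ge1$.*

1. *For two-player zero-sum Nash equilibria, $\mathfrak M(T)\ge\frac1{15}\mathsf{dec}_\varepsilon$ with $\varepsilon^{-2}=20(A_1+A_2)T$.*
2. *For CE and CCE, $\mathfrak M(T)\ge\frac1{15}\mathsf{dec}_\varepsilon$ with $\varepsilon^{-2}=20T\prod_kA_k$.*
3. *For CCE with a convex class, $\mathfrak M(T)\ge\frac1{15K}\mathsf{dec}_\varepsilon$ with $\varepsilon^{-2}=20T\sum_k(A_k+1)$.*
4. *For two-player general-sum Nash equilibria, let $n=A_1+A_2$, let $B\ge1$ be an integer, and let $m=(B+1)^n$. Then $\mathfrak M(T)\ge\frac1{30m}(\mathsf{dec}_\varepsilon-2n2^{-B})$ with $\varepsilon^{-2}=20mnT$.*

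In item 4, taking $B$ proportional to $\log T$ makes the additive term smaller than any prescribed power of $1/T$.

The radii in items 1 and 2 cannot be enlarged by more than a constant factor. In particular, item 3 needs convexity to avoid exponential dependence on $K$.

**Proposition 3.1.** *Let $K\ge2$, $A_K=3$ and $N=A_1\cdots A_{K-1}\ge2$. For every $T\ge1$ and $B>1$ there is a class of $2N$ games, zero-sum if $K=2$, with the following property. For each of Nash, CE and CCE, at $\varepsilon^2=5\log(B)/(NT)$ we have $\mathsf{dec}_\varepsilon>0$ and $\mathsf{dec}_\varepsilon\ge B\,\mathfrak M(T)$.*

For Nash equilibria with three players, no bound of the kind in Theorem 3.1 holds.

**Proposition 3.2.** *There is a constant $c>0$ such that, for every $\varepsilon\in(0,1)$, some class of $O(\varepsilon^{-2})$ games of size $2\times2\times3$ has $\mathfrak M(1)=0$ and $\mathsf{dec}_\varepsilon\ge c\varepsilon^7$ for Nash equilibria.*

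## 4 HR-DMSO: Convex classes

In stochastic partial monitoring, a model is the law of a hidden outcome that determines both reward and feedback. The class of all such laws is convex. We measure the cost of estimation by the fractional covering number of Chen et al. (2024),
$$N(\Delta)=\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\frac1{p(\{\pi:g^M(\pi)\le\Delta\})}\ \le\ |\Pi|.$$

**Theorem 4.1.** *Every convex hidden-reward instance satisfies*
$$\mathfrak M(T)\ge\tfrac1{40}\,\mathsf{dec}_{1/\sqrt{40T}}.$$
*Suppose also that $\mathcal M$ is totally bounded for the distance $\sup_\pi\{D_{\mathsf H}(M(\pi),M'(\pi))+|f^M(\pi)-f^{M'}(\pi)|\}$. Then, for an absolute constant $C$, all $\delta\in(0,1/2)$ and all $\Delta\ge0$ with $N(\Delta)<\infty$,*
$$\mathfrak M(T)\le6\,\mathsf{dec}_{\bar\varepsilon}+5\Delta+3\delta,\qquad\bar\varepsilon=C\sqrt{\log(1/\delta)\log(N(\Delta)/\delta)/T}.$$

Total boundedness is used only qualitatively. It holds if there are finitely many outcomes, or if $\Pi$ and $\mathcal O$ are finite.

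**Comparison with earlier bounds.** Lattimore (2022) characterizes adversarial regret in partial monitoring, with factors polynomial in $|\Pi|$. Upper bounds that pay for decisions instead of models are due to Foster et al. (2022), Chen et al. (2024) and Chen and Rakhlin (2025). These go through the offset DEC, and conversion to the constrained DEC uses a growth condition. Theorem 4.1 needs none.

The closest result is that of Di et al. (2026), for convex offline bandits with observed Gaussian rewards and a fixed sampling distribution. Their Lemma 4.8 shows that on such classes the DEC is equivalent to a constant-probability version of itself. Lemma C.1 below is a statement of the same type. Theorem 4.1 allows adaptive exploration, hidden rewards and arbitrary observations.

## 5 MA-DMSO: Large games

The impossibility theorem of FFGR (Theorem 1.2) matches one chosen $f$-divergence between pairs of models, and does not cover mixtures. One might therefore hope to close the gap by comparing more models, or by assuming convexity as in Theorem 4.1. Neither works for games.

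**Theorem 5.1.** *Let $L\ge1$, and let $A\ge2$ and $n\ge\max\{128,LA\}$ be powers of two. Let $\beta\in(0,1)$, $\lambda\in(0,1]$ and $k=\lfloor n/(16\log n)\rfloor$. There are two zero-sum Nash instances, each with $nA$ models and with the same payoff tables, such that:*

1. *For any $k$ models and any decision, the two $k$-tuples of observation laws are equivalent as statistical experiments.*
2. *Let $\gamma\in(0,1]$, and let $\phi\in C^2(0,\infty)$ satisfy $\phi''>0$ and $\phi(1)=0$. If $k\ge k_0(\phi,\beta,\gamma)$, then at every decision the $\phi$-divergence between any two mixtures of models agrees in the two instances within a factor $1+\gamma$. For Hellinger, KL and $\chi^2$ divergence, $k_0=\operatorname{poly}(1/\beta,1/\gamma)$.*
3. *For $T\ge L\log(1/\beta)$, the first instance has minimax risk at most $3\lambda\beta/A$, and its convex hull has minimax risk at most $3\lambda(\beta+\lambda)/A$. For $T\le LA/16$, the second has minimax risk at least $\lambda/(16A)$.*

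The choice $\lambda=1$, $\beta=1/A$ gives a quadratic separation in risk.

Alternatively, take $\lambda=\beta=1/200$, $L=A$, $n=A^{100}$ and accuracy $\alpha=\lambda/(32A)$. The two *convex* classes then need $O(1/\alpha)$ and $\Omega(1/\alpha^2)$ rounds, respectively. Their generating classes have $\log|\mathcal M|=O(\log(1/\alpha))$, and $k\ge|\mathcal M|^{0.99}$ for large $A$. Thus convexity removes the gap for hidden rewards but not for games, although FFGR showed that the two frameworks are equivalent in general.

## References

- O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. arXiv:2005.11818.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, Y. Xu (2024). Assouad, Fano, and Le Cam with interaction. arXiv:2410.05117.
- F. Chen, A. Rakhlin (2025). Decision making in changing environments. arXiv:2501.14928.
- Q. Di, Q. Zhao, K. Ji, Q. Gu (2026). Decision-entropy modulus: sharp complexity characterizations for offline bandits. arXiv:2612.44285.
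- D. J. Foster, D. P. Foster, N. Golowich, A. Rakhlin (2023). On the complexity of multi-agent decision making: from learning in games to partial monitoring. arXiv:2305.00684.
- D. J. Foster, N. Golowich, Y. Han (2023). Tight guarantees for interactive decision making with the decision-estimation coefficient. arXiv:2301.08215.
- D. J. Foster, S. M. Kakade, J. Qian, A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. J. Foster, A. Rakhlin, A. Sekhari, K. Sridharan (2022). On the complexity of adversarial decision making. arXiv:2206.13063.
- T. Lattimore (2022). Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997.
- T. Lattimore, C. Szepesvári (2019). An information-theoretic approach to minimax regret in partial monitoring. arXiv:1902.00470.
- H.-Y. Park, S.-H. Lee (2026). Optimal regret exponents for Bayesian statistical decision problems. arXiv:2606.08895.
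- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. *JMLR* 17.

## A Proofs for Section 2

**Lemma A.1.** *For every kernel $\bar M$, every $T\ge1$ and every $\varepsilon>0$,*
$$\inf_q\operatorname{val}_{10T\varepsilon^2}(\mathcal B_{q,\varepsilon}(\bar M))\le e^2\,\mathfrak M(T).$$

**Proof.** Take an algorithm with worst-case risk $\alpha$ and run it on $\bar M$. Unmarked probabilities refer to this run. Let $p$ be the law of $\hat\pi$, and let $q$ be the average of the laws of $\pi^1,\dots,\pi^T$.

Fix $M\in\mathcal B_{q,\varepsilon}(\bar M)$ and put $d_t=D_{\mathsf H}^2(M(\pi^t),\bar M(\pi^t))$. Then $\mathbb E\sum_td_t\le s:=T\varepsilon^2$. Let $Y_t^2$ be the density at $o^t$ of the absolutely continuous part of $M(\pi^t)$ with respect to $\bar M(\pi^t)$, with $Y_t\ge0$. Conditionally on the past and on $\pi^t$,
$$\mathbb E[Y_t-1]=-d_t/2,\qquad\mathbb E(Y_t-1)^2\le d_t.$$
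Hence the martingale sum $W=\sum_t(Y_t-1+d_t/2)$ has $\mathbb EW^2\le s$. By the inequalities of Markov and Chebyshev, the event
$$G=\Big\{\sum_t(Y_t-1)^2\le\tfrac14,\quad W\ge-\tfrac12,\quad\sum_td_t\le\tfrac12\Big\}$$
has probability at least $1-4s-4s-2s$.

On $G$, every $Y_t\ge1/2$. Since $\log y\ge(y-1)-(y-1)^2$ for $y\ge1/2$, we get $\sum_t\log Y_t\ge-1$ there. Therefore
$$\alpha\ge\mathbb E^Mg^M(\hat\pi)\ge\mathbb E\Big[g^M(\hat\pi)\prod_tY_t^2\Big]\ge e^{-2}\,\mathbb E[g^M(\hat\pi)\mathbf 1_G].$$
The functions $w_M(\pi)=\mathbb P(G\mid\hat\pi=\pi)$ give a $(10s,e^2\alpha)$-witness. ∎

We use the lemma in the following form. If every ball $S$ satisfies $\operatorname{val}(S)\le a\operatorname{val}_\eta(S)+b$, then
$$\mathsf{dec}_\varepsilon\le ae^2\,\mathfrak M(T)+b\qquad\text{for }\varepsilon^2=\eta/(10T).\tag{2}$$

**Proof of Theorem 2.1.** Suppose $\mathsf{dec}_\varepsilon>\Delta$ and $\mathfrak M(T)\le\alpha/8$. Then $T\ge1$, because $\mathfrak M(0)=\operatorname{val}(\mathcal M)>\Delta$. Choose $\bar M$ all of whose $\varepsilon$-balls have value above $\Delta$. Since $e^2<8$, Lemma A.1 shows that one of these balls has $\operatorname{val}_\eta<\alpha$, where $\eta=10T\varepsilon^2$. Hence $\kappa\ge1/\eta$. This holds by definition if $\eta\le1$, and because $\kappa\ge1$ otherwise. So $T\ge1/(10\kappa\varepsilon^2)$. ∎

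**Proof of Theorem 2.2.** Choose $\eta\le2/\kappa$, a set $S$ with $\operatorname{val}(S)>\Delta$, and an $(\eta,\alpha)$-witness $(p,w)$ for $S$. Define distributions on the finite set $X=\Pi\sqcup\mathcal M$ by
$$P_M=w_M\cdot p+(1-\mathbb E_pw_M)\,\delta_{\pi_M}\quad(M\in S),\qquad P_M=\delta_M\quad(M\notin S).$$
For $M\in S$ we have $g^M(P_M)\le\alpha$ and $D_{\mathsf{TV}}(P_M,p)\le\eta$. In both instances below, the observation does not depend on the decision.

*First instance.* With probability $1/L$ the learner sees a draw from $P_M$, and otherwise it sees a blank. The squared Hellinger distance between $M$ and $M'$ is $D_{\mathsf H}^2(P_M,P_{M'})/L$, which is at most $4\eta/L$ within $S$. Taking the reference model in $S$ gives $T_1^{\mathsf{dec}}(\Delta)\ge L/(4\eta)\ge\kappa L/8$.

Let the learner output its first draw, or $\pi_M$ if that draw is a label $M$. Its risk is at most $\alpha+Re^{-T/L}$. Hence $T_1^\star(2\alpha)\le\lceil L\log(R/\alpha)\rceil\le\Lambda L$.

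*Second instance.* For $P\in\Delta(X)$ and $\sigma\in\{\pm1\}^X$, put
$$u_P(\sigma)=\sqrt{1-1/L}+L^{-1/2}\sum_x\sigma_x\sqrt{P(x)}.$$
For large $L$, all these values are at least $1/2$. For uniform $\sigma$, orthogonality gives
$$\mathbb Eu_P^2=1,\qquad\mathbb E(u_P-u_{P'})^2=D_{\mathsf H}^2(P,P')/L.$$
Let model $M$ emit $\sigma$ with density $u_{P_M}^2$. The Hellinger distances then equal those of the first instance.

Let $Q$ have density $u_p^2$. Set $t=1/(64\eta\Lambda)$ and $T=\lfloor tL\rfloor$. Fix $M\in S$, and write $Y=u_{P_M}/u_p$ and $d=D_{\mathsf H}^2(P_M,p)\le2\eta$. As $L\to\infty$ we have $Y-1=O(L^{-1/2})$ uniformly, and
$$\mathbb E_Q[Y-1]=-d/(2L),\qquad\mathbb E_Q(Y-1)^2=d/L.$$
So $2\log Y$ has mean $-2d/L+O(L^{-3/2})$ and variance $4d/L+O(L^{-3/2})$.

By the Lindeberg central limit theorem, the log-likelihood ratio of $T$ observations converges under $Q$ to $\mathcal N(-v/2,v)$, where $v=4td\le1/(8\Lambda)<1$. This limit gives $(-\infty,-1]$ mass at most $e^{-1/(8v)}\le e^{-\Lambda}<\Delta/(2R)$. Since $S$ is finite, for large $L$ each $M\in S$ has likelihood ratio at least $1/e$, except with $Q$-probability at most $\Delta/(2R)$.

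For any algorithm, $\operatorname{val}(S)>\Delta$ yields $M\in S$ with $\mathbb E_Q\,g^M(\hat\pi)>\Delta$. Its risk under $M$ is at least $(\Delta-\Delta/2)/e>\Delta/6$. Hence $T_2^\star(\Delta/6)>tL\ge\kappa L/(128\Lambda)$. ∎

## B Proofs for Section 3

### B.1 Lower bounds

**Lemma B.1.** *Let $(p,w)$ be an $(\eta,\alpha)$-witness for $S$. Let $C\subseteq\Pi$ be a compact convex subset of a Euclidean space with $p(C)\ge2j\eta>0$. For $M\in S$, let $G^M$ be continuous and convex on $C$, with $0\le G^M\le g^M$. Then any $j$ models of $S$ share a point $\pi\in C$ with $G^M(\pi)\le2\alpha/p(C)$. If $j>\dim C$, all models of $S$ share such a point.*

**Proof.** Given $M_1,\dots,M_j$, put $w=\mathbf 1_C\min_iw_{M_i}$. Then $\mathbb E_pw\ge p(C)-j\eta\ge p(C)/2$. The barycenter $\bar\pi=\mathbb E_p[w(\pi)\pi]/\mathbb E_pw$ lies in $C$. By Jensen's inequality, $G^{M_i}(\bar\pi)\le\alpha/\mathbb E_pw$ for each $i$.

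The last claim is Helly's theorem: a family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ or fewer of them do. ∎

**Proof of Theorem 3.1.** Let $S$ be a ball with an $(\eta,\alpha)$-witness. In each case we bound $\operatorname{val}(S)$ and apply (2), using $2e^2<15$.

*Items 1 and 2.* In a zero-sum game, $g^M(x,y)=\max_if_1^M(i,y)+\max_jf_2^M(x,j)$. For CE and CCE, $g^M$ is a sum of maxima of linear functions. So in both cases $g^M$ is continuous and convex on $\Pi$.

Take $j=A_1+A_2$ or $j=\prod_kA_k$, respectively, so that $j>\dim\Pi$. Lemma B.1 with $C=\Pi$ and $\eta=1/(2j)$ gives $\operatorname{val}(S)\le2\alpha$.

*Item 3.* Take $j=\sum_k(A_k+1)$ and $\eta=1/(2j)$. Let $\ell_{k,d}(M,\pi)$ be the gain of agent $k$ from deviation $d$. It is affine in $M$ and in $\pi$, and it is at most $g^M(\pi)$. By the minimax theorem,
$$\operatorname{val}(S)\le\min_\pi\sup_{M\in S}g^M(\pi)=\sup_\nu\min_\pi\mathbb E_\nu\sum_k\ell_{k,d_k}(M,\pi),$$
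where $\nu$ ranges over finitely supported laws of $(M,d_1,\dots,d_K)$ with $M\in S$.

Fix $\nu$ and put $M_{k,d}=\mathbb E_\nu[M\mid d_k=d]$. These are at most $j$ models, and they lie in the convex set $S$. The expectation above equals
$$\sum_k\sum_d\nu(d_k=d)\,\ell_{k,d}(M_{k,d},\pi).$$
By Lemma B.1, some $\pi$ has loss at most $2\alpha$ under every $M_{k,d}$. Hence $\operatorname{val}(S)\le2K\alpha$.

*Item 4.* List the coordinates of both mixed strategies as $\pi_1,\dots,\pi_n$. Then $g^M(\pi)=\sum_l\pi_lr_l^M(\pi)$, where $r_l^M(\pi)\in[0,2]$ is the suboptimality of action $l$ against the opponent's strategy. Since there is only one opponent, $r_l^M$ is continuous and convex.

Cover $[0,1]$ by $[0,2^{-B}]$ and the intervals $[2^{-b},2^{1-b}]$ for $1\le b\le B$. Choosing one interval for each coordinate covers $\Pi$ by at most $m$ compact convex cells. One cell $C$ has $p(C)\ge1/m$. Let $a_l$ be the left endpoints of its intervals, and put $G^M=\sum_la_lr_l^M$. This function is convex, and on $C$,
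$$G^M\le g^M\le2G^M+2n2^{-B}.$$
Lemma B.1 with $j=n$ and $\eta=1/(2mn)$ gives $\operatorname{val}(S)\le4m\alpha+2n2^{-B}$. ∎

### B.2 Proofs of Propositions 3.1 and 3.2

Both propositions use one construction. It borrows two devices from FFGR: a hint that names a model other than the true one, and a player whose profitable deviation is hidden. Here the deviation is hidden by noise, so three actions suffice.

Suppose we are given functions $\varphi_1,\dots,\varphi_N$ of the actions of the first $K-1$ players, with values in $[-1,1]$, extended to distributions by expectation. Suppose we are also given product strategies $\xi_1,\dots,\xi_N$ for these players with $\varphi_a(\xi_b)\le0$ whenever $a\ne b$. Fix $\rho\in(0,1]$ and put $s=\frac12\sqrt{\rho/N}$.

Models are indexed by $(a,v)\in[N]\times\{1,2\}$. Player $K$ has actions $0,1,2$, and its mean reward is
$$u_{a,v}=0\ \text{ for action }0,\qquad u_{a,v}=s\varphi_a\ \text{ for action }v,\qquad u_{a,v}=-s\ \text{ for action }3-v.$$
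Its realized reward is $\pm1$. Player 1 receives the negative of this reward, and any other player receives $0$. The learner sees the realized actions and rewards. Independently, with probability $\rho$, it also sees a uniform element of $[N]\setminus\{a\}$.

The construction has three properties.

(i) *A hint solves the problem.* The profile $(\xi_b,0)$ has loss $s\max\{0,\varphi_a(\xi_b)\}$, which is zero for $b\ne a$.

(ii) *All models are close.* The hint contributes at most $2\rho/(N-1)\le4\rho/N$ to the squared Hellinger distance between two models. The reward contributes at most $s^2/(1-s)\le\rho/(2N)$. So $\mathsf{dec}_\varepsilon=\operatorname{val}(\mathcal M)$ whenever $\varepsilon^2\ge5\rho/N$.

(iii) *The value is positive.* Player $K$ can deviate to $0$ or to $v$, so the loss of $\pi$ is at least $s\max\{0,\varphi_a(\pi)\}-u_{a,v}(\pi)$. The average of $u_{a,v}$ over $v$ is nonpositive. Averaging over all models gives
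$$\operatorname{val}(\mathcal M)\ge\frac sN\inf_\pi\sum_a\max\{0,\varphi_a(\pi)\}.$$

**Proof of Proposition 3.1.** Let the $\xi_a$ be the $N$ pure profiles, and let $\varphi_a$ be the indicator of $\xi_a$. Take $\rho=\min\{1,\log(B)/T\}$. By (ii) and (iii), $\mathsf{dec}_\varepsilon\ge s/N$. Let the learner output $(\xi_b,0)$, where $b$ is a hint if one was seen and is uniform otherwise. By (i), its risk is at most $(1-\rho)^Ts/N\le s/(BN)$. ∎

**Proof of Proposition 3.2.** Take $K=3$, $\rho=1$ and $N=\lceil5/\varepsilon^2\rceil$. The first two players choose $x,y\in\{0,1\}$. With $t_a=(a-\frac12)/N$, put
$$\varphi_a(x,y)=N^{-2}-(x-t_a)(y-t_a).$$
For independent mixed strategies the same formula holds, with $x,y\in[0,1]$ the probabilities of playing $1$. The strategies $\xi_b=(t_b,t_b)$ satisfy $\varphi_a(\xi_b)\le0$ for $a\ne b$. So $\mathfrak M(1)=0$ by (i).

Given $x$ and $y$, choose $t_a$ within $1/(2N)$ of $(x+y)/2$. Then
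$$(x-t_a)(y-t_a)\le\big(\tfrac{x+y}2-t_a\big)^2\le\tfrac1{4N^2}.$$
By (ii) and (iii), $\mathsf{dec}_\varepsilon\ge\frac sN\cdot\frac3{4N^2}=\frac38N^{-7/2}$. ∎

## C Proofs for Section 4

### C.1 Lower bound

**Lemma C.1.** *In a hidden-reward instance, every convex $S\subseteq\mathcal M$ satisfies $\operatorname{val}(S)\le\frac{16}3\operatorname{val}_{1/4}(S)$.*

**Proof.** Let $(p,w)$ be a $(\frac14,\alpha)$-witness. For a finitely supported law $\mu$ on $S$, let $M_\mu\in S$ be its mean. Put $V(M)=\max_\pi f^M(\pi)$ and $J(\mu)=\mathbb E_\mu V(M)-V(M_\mu)$. Since $f^M$ is affine in $M$,
$$\mathbb E_\mu g^M(\pi)=J(\mu)+g^{M_\mu}(\pi).\tag{3}$$
Thus $J(\mu)=\min_\pi\mathbb E_\mu g^M(\pi)$. Let $J^\star=\sup_\mu J(\mu)\le1$.

Suppose first that $\mu$ is supported on two models $M,M'$. The function $\min\{w_M,w_{M'}\}$ has mean at least $1/2$. Reweighting $p$ by it gives expected loss at most $2\alpha$ under both models, so $J(\mu)\le2\alpha$.

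Now take any $\mu$ and any $\pi$. Put $a=\mathbb E_\mu w_M(\pi)$, and write $\mu=a\mu_1+(1-a)\mu_2$ with $a\mu_1(M)=w_M(\pi)\mu(M)$. Omitting terms of weight zero, the definition of $J$ gives
$$\begin{aligned}J(\mu)&=aJ(\mu_1)+(1-a)J(\mu_2)+J\big(a\delta_{M_{\mu_1}}+(1-a)\delta_{M_{\mu_2}}\big)\\&\le\mathbb E_\mu[w_M(\pi)g^M(\pi)]+(1-a)J^\star+2\alpha.\end{aligned}$$
Averaging over $\pi\sim p$ yields $J(\mu)\le3\alpha+J^\star/4$. Hence $J^\star\le4\alpha$.

Let $\mathcal P$ be the set of distributions with density at most $4/3$ with respect to $p$. It is convex and weakly compact in $L^2(p)$. For each $\mu$, reweighting $p$ by $w_{M_\mu}$ gives $p'\in\mathcal P$ with $\mathbb E_\mu g^M(p')\le4\alpha+\frac43\alpha$, by (3). Sion's minimax theorem gives one $p'\in\mathcal P$ that satisfies this bound for all $\mu$. ∎

The lower bound of Theorem 4.1 follows from (2), since balls are convex and $\frac{16}3e^2<40$.

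### C.2 Upper bound

If $\bar\varepsilon\ge\sqrt2$, then $\mathsf{dec}_{\bar\varepsilon}=\operatorname{val}(\mathcal M)\ge\mathfrak M(T)$. So assume $\varepsilon:=\bar\varepsilon/2<1$. Fix $D>\mathsf{dec}_{2\varepsilon}$, and put $N=N(\Delta)$, $\Delta'=5(D+\Delta)$ and $m=\lceil\log_2(1/\delta)\rceil$.

Take a finite $\varepsilon$-net of $\mathcal M$. At each net point, fix distributions $(p,q)$ that achieve value at most $D$ at radius $2\varepsilon$. Assign to each $\bar M\in\mathcal M$ the pair $(p_{\bar M},q_{\bar M})$ of its nearest net point. By the triangle inequality,
$$g^{M'}(p_{\bar M})\le D\quad\text{for all }M'\in\mathcal B(\bar M):=\mathcal B_{q_{\bar M},\varepsilon}(\bar M).$$
We use the following consequence twice. Suppose that one decision $z$ is $a$-optimal for every model in the support of a law $\nu$, and that the mean $M_\nu$ lies in $\mathcal B(\bar M)$. Then
$$\mathbb E_\nu g^M(p_{\bar M})\le a+f^{M_\nu}(z)-\mathbb E_{\pi\sim p_{\bar M}}f^{M_\nu}(\pi)\le a+D.\tag{4}$$

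**Reduction to finite priors.** Models at distance $\gamma$ have risks within $(T+2)\gamma$ under any algorithm. By total boundedness, it suffices to bound the minimax risk over each finite $\mathcal M_0\subseteq\mathcal M$. The risk vectors of algorithms form a convex subset of $\mathbb R^{\mathcal M_0}$, so the minimax risk on $\mathcal M_0$ equals the largest Bayes risk. The same holds for failure probabilities.

**Stage 1: constant success probability.** This stage follows the information-theoretic method of Russo and Van Roy (2016) and Lattimore and Szepesvári (2019).

Fix a prior on $\mathcal M_0$. Draw an infinite i.i.d. list from a distribution that gives mass at least $1/(2N)$ to the $\Delta$-optimal set of every model. The index of the first $\Delta$-optimal entry has mean at most $2N$. Fix a list for which this holds on average over the prior. A positive integer variable with mean at most $2N$ has entropy at most $\log(2eN)$. So we obtain a $\Delta$-optimal decision $Z=Z(M)$ with $H(Z)\le\log(2eN)$.

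Run $T_1=\lceil5\log(2eN)/\varepsilon^2\rceil$ rounds. Let $\bar M_t$ be the posterior mean before round $t$, and let $M_t^z$ be the posterior mean given also $Z=z$. Both lie in $\mathcal M$ by convexity. Play $\pi^t\sim q_{\bar M_t}$. The chain rule for mutual information gives
$$\sum_{t\le T_1}\mathbb E\,D_{\mathsf{KL}}\big(M_t^Z(\pi^t)\,\|\,\bar M_t(\pi^t)\big)\le H(Z).$$
Pick $t\le T_1$ uniformly and output a draw from $p_{\bar M_t}$. By Markov's inequality, the event $E=\{M_t^Z\in\mathcal B(\bar M_t)\}$ has probability at least $4/5$. Condition on $t$, the history before $t$, and $Z$. On $E$, inequality (4) bounds the expected loss by $\Delta+D$. So the loss exceeds $\Delta'$ with probability at most $2/5$.

By the minimax theorem, some $T_1$-round algorithm outputs a $\Delta'$-optimal decision with probability at least $1/2$ under every $M\in\mathcal M_0$.

**Stage 2: boosting.** Rewards are hidden, so candidates cannot simply be evaluated and compared. Fix any prior on $\mathcal M_0$, and run Stage 1 independently $m$ times to get $z_1,\dots,z_m$. Let $I$ be the first $i$ for which $z_i$ is $\Delta'$-optimal, with $I=0$ if there is none. Then $\mathbb P(I=0)\le\delta$.

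Put $\theta=\delta/m$. Given the current history, which includes the candidates, let $\omega_i=\mathbb P(I=i)$, $M^i=\mathbb E[M\mid I=i]$ and $\bar M=\mathbb E[M]$. Repeat the following step.

- If $M^i\in\mathcal B(\bar M)$ for every $i\in[m]$ with $\omega_i\ge\theta$, stop and output a draw from $p_{\bar M}$.
- Otherwise, play $\pi\sim q_{\bar M}$ and update the posterior.

By (4), the posterior expected loss on stopping is at most $\Delta'+D+m\theta+\omega_0$.

To bound the stopping time, use the potential
$$\Phi=\prod_{i=1}^m(\omega_i+\theta)^{1/(m+1)}\in[\theta,2].$$
One round multiplies $\omega_i$ by the likelihood ratio $L_i$ of $M^i(\pi)$ to $\bar M(\pi)$. It therefore multiplies $\omega_i+\theta$ by $X_i=1+s_i(L_i-1)$, where $s_i=\omega_i/(\omega_i+\theta)$. Each $X_i$ has conditional mean $1$.

Suppose index $j$ violates the stopping rule. Then $s_j\ge1/2$ and $\mathbb E(\sqrt{L_j}-1)^2>\varepsilon^2$. Since $\sqrt{X_j}+1\le2(\sqrt{L_j}+1)$,
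$$|\sqrt{X_j}-1|=s_j\,|\sqrt{L_j}-1|\,\frac{\sqrt{L_j}+1}{\sqrt{X_j}+1}\ge\tfrac14|\sqrt{L_j}-1|.$$
Apply the AM–GM inequality to the $X_i$ with $i\ne j$ and two copies of $\sqrt{X_j}$. The new potential $\Phi'$ satisfies
$$\mathbb E\,\frac{\Phi'}{\Phi}\le\mathbb E\,\frac{1+\sum_iX_i-(\sqrt{X_j}-1)^2}{m+1}\le1-\frac{\varepsilon^2}{16(m+1)}.$$
So the probability of playing $T_2$ rounds is at most $(2/\theta)\exp(-T_2\varepsilon^2/(16(m+1)))$. This is at most $\delta$ for $T_2=\lceil16(m+1)\log(2m/\delta^2)/\varepsilon^2\rceil$. We stop at that point in any case.

The Bayes risk is at most $\Delta'+D+3\delta=6D+5\Delta+3\delta$. The number of rounds is
$$mT_1+T_2=O\big(\log(1/\delta)\log(N/\delta)/\varepsilon^2\big),$$
which is at most $T$ if $C$ is large enough. Letting $D\downarrow\mathsf{dec}_{\bar\varepsilon}$ completes the proof of Theorem 4.1. ∎

## D Proof of Theorem 5.1

The construction applies the hint of FFGR to a Reed–Solomon code. The penalty that makes mixtures harmless is also adapted from FFGR, whose Theorem 5.2 uses such codes for a different purpose.

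**Construction.** Identify $[n]$ with $\mathbb F_n$, and fix a map $\tau:\mathbb F_n\to[A]$ with fibers of equal size. Let $\mathcal C$ be the set of polynomials of degree less than $k$, and write $c_i=\tau(c(i))$ for $c\in\mathcal C$. Then $|\mathcal C|=n^k\le e^{n/16}$.

Let $\nu_1$ be the law of the word $(c_i)_{i\in[n]}$ for uniform $c$, and let $\nu_2$ be uniform on $[A]^n$. By polynomial interpolation, any $k$ coordinates are independent and uniform under both.

Models are pairs $z=(i,a)\in[n]\times[A]$. Player 1 picks $c\in\mathcal C$. Player 2 either abstains or names a model. Under $z$, player 2 receives from player 1:

- $0$ for abstaining;
- $\lambda\mathbf 1\{c_i=a\}$ for naming $z$;
- $-1$ for naming any other model.

The realized actions and payoffs are observed. When player 2 abstains, with probability $1/L$ the learner also sees a word $x\in[A]^n$. In instance $j$, this word has density
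$$\ell_z(x)=\frac{1-(1-\beta)\mathbf 1\{x_i=a\}}{1-(1-\beta)/A}\in[\beta,2]$$
with respect to $\nu_j$. The two instances differ only in the law of the word.

**Item 1.** For any $k$ models, the at most $k$ coordinates of $x$ that they name are a sufficient statistic for the word. Under each of these models, those coordinates have the same law in both instances.

**Item 2.** The observation reveals the actions and whether a word appeared. So the divergence is an average of conditional divergences, and only the term for the word differs between the instances.

Let $u,v$ be two mixtures of the densities $\ell_z$. Since $\mathbb E_{\nu_j}[u-v]=0$, Taylor's formula gives
$$\mathbb E_{\nu_j}[v\,\phi(u/v)]=\mathbb E_{\nu_j}[(u-v)^2\psi(u,v)],\qquad\psi(u,v)=\frac1v\int_0^1(1-t)\,\phi''\big(1+t(u/v-1)\big)\,dt.$$
The function $\psi$ is continuous and positive on $[\beta,2]^2$. Choose a polynomial $P$ with $|P-\psi|\le\gamma\psi/3$ on this square, and put $k_0=\deg P+2$.

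Each of $u$ and $v$ is a sum of functions of single coordinates. Hence $(u-v)^2P(u,v)$ is a sum of functions of at most $k$ coordinates, and has the same mean under $\nu_1$ and $\nu_2$. The two divergences therefore agree within a factor $(1+\gamma/3)/(1-\gamma/3)\le1+\gamma$.

For the three named divergences, $\phi''$ is a multiple of a power function. The Lipschitz constant of $\psi$ and $1/\min\psi$ are then polynomial in $1/\beta$, and Bernstein polynomials give the stated degree.

**Item 3, first instance.** Let player 2 always abstain. If a word appears, output a polynomial $c$ that produces the first such word. Otherwise, which has probability at most $\beta$, output a uniform $c$. Player 2 abstains in the output.

Under a mixture $\mu$ of models, the loss is
$$\max\Big\{0,\ \max_{z=(i,a)}\big[\lambda\mu(z)\mathbf 1\{c_i=a\}-(1-\mu(z))\big]\Big\}.$$
Only a model with $\mu(z)>1/(1+\lambda)\ge1/2$ can contribute, and there is at most one. For this model $1-\mu(z)<\lambda$, and the loss is at most $\lambda\mathbf 1\{c_i=a\}$. An observed word has $x_i=a$ with probability at most $2(\beta+1-\mu(z))/A$. So the risk is at most $\lambda\,(3\beta+2(1-\mu(z)))/A$, which gives both upper bounds.

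**Item 3, second instance.** Run any algorithm in a null environment, where words are uniform and naming a model always pays $-1$. Call $z=(i,a)$ *alive* if it was never named and no observed word has $x_i=a$. On this event, the likelihood ratio of $z$ to the null environment is at least $1$. So the risk under the uniform prior is at least
$$\frac1{nA}\,\mathbb E_{\rm null}\sum_{z\text{ alive}}g^z(\hat\pi).\tag{5}$$
Considering the deviation of player 2 to $z$ gives
$$g^z(\hat\pi)\ge\lambda\,(1-\hat\pi_2(z))\,\mathbb P_{c\sim\hat\pi_1}(c_i=a).$$

The expected number of observed words is at most $T/L\le A/16$. So with probability at least $3/4$ there are at most $A/4$ of them. Draw the words in advance and consider the first $\lfloor A/4\rfloor$.

For a fixed $c$, call coordinate $i$ *covered* if one of these words has $x_i=c_i$. Coordinates are covered independently, each with probability at most $1/4$. By Hoeffding's inequality, at least $n/2$ are covered with probability at most $e^{-n/8}$. A union bound over $\mathcal C$ gives $e^{-n/16}\le1/4$.

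Thus, with probability at least $1/2$, every $c$ has at least $n/2$ pairs $(i,c_i)$ that appear in no observed word. At most $T$ pairs were named, and at most one has $\hat\pi_2(z)>1/2$. Since $T+1\le n/4$, at least $n/4$ pairs remain for each $c$. On this event the sum in (5) is at least $\lambda n/8$. The risk is therefore at least $\lambda/(16A)$. ∎
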